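# Poisoning the Weights: The Value of Episode Order in Corruption-Robust Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty weighting protects least-squares regression against corruption by down-weighting influential samples. In offline reinforcement learning (RL), the weights are themselves computed from the corrupted dataset. We ask how much an adversary gains by attacking them, and find that the answer depends on whether the learner uses the order in which the episodes were collected. With $n$ episodes and corruption level $\zeta$, one pass in collection order attains a corruption term of order $\zeta/n$ under general function approximation and single-policy coverage. For one regression whose reward-free weights ignore the order, the optimal term at confidence $1-\delta$ is $\min\{\zeta/(n\sqrt\delta),(\zeta/n)^{2/3}\}$, up to logarithmic factors. The weight iteration of Ye, Yang, Gu and Zhang attains the exponent $2/3$ once its regularizer is enlarged. The lower bound uses a fingerprinting attack, in which a few correctly labeled episodes align the weights with the noise of the clean samples.

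## 1 Introduction

Offline RL learns a policy from logged episodes, some of which may have been tampered with. Under partial coverage, corruption of level $\zeta$ can move an unweighted least-squares fit by $\sqrt{\zeta/n}$. Ye et al. [1] aim for a term linear in $\zeta/n$ with their algorithm CR-PEVI. Its central component is an iteration that weights each sample by its uncertainty relative to the whole dataset. Earlier online methods [2, 3] measure uncertainty only relative to the past.

Using the whole dataset opens a second route of attack. An adversary who redirects the last few episodes changes the weights of the earlier ones, and it does so after seeing their reward noise. We therefore ask: *how much can an adversary gain by attacking the weights, and which weights resist the attack?* Our contributions are as follows.

- We prove that every reward-free weighting rule that ignores episode order has worst-case error $\tilde\Omega((\zeta/n)^{2/3})$ at high confidence. This holds with a fixed behavior policy, constant coverage and only $O(n)$ functions. It covers every tuning of the iteration in [1], and weights computed on a random split of the data.
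- We match this bound with a retuned iteration, and match its dependence on the confidence level with a rule based on a small subsample.
- We show that one pass in collection order attains a term linear in $\zeta/n$. Its guarantee uses the coverage of the clean data distribution and no covering number of a bonus class.

For $\zeta=\sqrt n$ and $\delta=1/n$, the error is thus $\tilde O(n^{-1/2})$ with the order and $\tilde\Theta(n^{-1/3})$ without it.

### 1.1 Related Work

**Corruption-Robust Bandits and RL.** Sequential uncertainty weights are due to He et al. [2] and, for general classes, to [3]. Our contribution about them is that they lose only a constant factor of offline coverage. The confidence bound in [1, Lemma A.2] applies a martingale inequality although each weight depends on later episodes. The final bound there contains the covering number of a bonus class, which is assumed to be bounded. Our lower bound shows that coverage and the size of the value class alone cannot give a linear term for those weights. Zhang et al. [4] study linear MDPs corrupted after collection, and Tran et al. [5] treat sparse models.

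**Data-Dependent Weights.** For linear classes, the weights of [1] are close to bounded-influence weights [6] and $\ell_1$ Lewis weights [7]. Our contraction argument follows [7]. Variance-weighted offline RL keeps weights independent of noise by splitting the data [8, 9], but an adversary can reach both parts of a random split. Our attack adapts the idea of fingerprinting codes [10, 11] and uses the random scaling of precision sampling [12]. Drawing a subsample small enough to be clean goes back at least to RANSAC [13]. Subsampling against adaptive adversaries is studied in [14].

## 2 Preliminaries

**Notations.** We write $z=(x,a)$ and $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and a tilde also hides logarithmic factors.

### 2.1 Episodic MDPs and General Function Approximation

The MDP has horizon $H$, initial state $x^1$, rewards in $[0,1]$ and optimal policy $\pi_*$. Write $(\mathcal T^hV)(z)=\mathbb E[r^h+V(x^{h+1})\mid z]$ and $\mathrm{SubOpt}(\pi)=V_*^1(x^1)-V_\pi^1(x^1)$.

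The learner has classes $\mathcal F^h$ of $[0,1]$-valued functions, with $\mathcal F^{H+1}=\{0\}$, and a class $\Pi\ni\pi_*$ of Markov policies. Each has at most $N$ members. A *target* at step $h$ is a function $V=f(\cdot,\pi)$ with $f\in\mathcal F^{h+1}$ and $\pi\in\Pi$. Put $L=\ln(10nHN^3/\delta)$.

**Assumption 2.1 (Completeness).** $\mathcal T^hV\in\mathcal F^h$ for every step $h$ and target $V$.

By induction, $Q_\pi^h\in\mathcal F^h$ for every $\pi\in\Pi$.

### 2.2 Offline Data Collection Process

**Clean Data.** A fixed behavior policy generates $n$ independent episodes. Their step-$h$ pairs $\tilde z_i^h$ have law $\mu^h$.

**Adversarial Corruption.** At cost $1$, the adversary may replace an episode by any other with rewards in $[0,1]$. At cost $|c|$, it may add a real number $c$ to a reward. Its budget is $\zeta$, and it does not see the learner's random choices. The learner observes the resulting tuples $(z_i^h,r_i^h,x_i^{h+1})$.

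An *online* adversary finishes with episode $i$ before episode $i+1$ is drawn. A *post-hoc* adversary first sees all the clean episodes. These are the timings of [1] and [4], respectively. Our online attacks only redirect transitions and shift rewards, so they also have level at most $\zeta$ in the sense of [1].

## 3 Algorithm

### 3.1 Uncertainty-Related Weights

A *weighting rule* is a possibly randomized map from the observed states and actions to weights $w_i^h\ge0$. It may know the classes and all numerical parameters, but it does not read the rewards. It is *order-blind* if it receives the episodes after a hidden, uniformly random permutation. The rule determines the fits

$$\widehat{\mathcal T}^hV=\arg\min_{f\in\mathcal F^h}\sum_{i=1}^n w_i^h\big(f(z_i^h)-r_i^h-V(x_i^{h+1})\big)^2,$$

with ties going to the function listed first. We measure the rule by

$$\mathrm{Err}=\max_{h,V}\ \mathbb E_{\pi_*}\big|(\widehat{\mathcal T}^hV-\mathcal T^hV)(z^h)\big|.$$

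Fix a step and omit its index. Throughout, $\Delta$ ranges over $\mathcal F^h-\mathcal F^h$, and $\|\Delta\|_w^2=\frac1n\sum_iw_i\Delta(z_i)^2$. Fix $\kappa\ge1$ and $\rho>0$. Given positive numbers $R(\Delta)$, define

$$W_R(z)=\min\Big\{1,\ \kappa\min_\Delta\frac{R(\Delta)}{|\Delta(z)|}\Big\},\qquad\text{so that}\qquad W_R(z)|\Delta(z)|\le\kappa R(\Delta).\tag{1}$$

**Fixed-point weights.** Set $w_i=W_R(z_i)$, where

$$R(\Delta)=\Big(\rho^2+\frac1n\sum_iW_R(z_i)\Delta(z_i)^2\Big)^{1/2}.\tag{2}$$

These are the ideal weights $1/\sigma_i^2$ of [1], with $\alpha=\kappa/\sqrt n$ and $\lambda=n\rho^2$. The right side of (2) is monotone in $R$ and grows by a factor of at most $\sqrt t$ when $R$ is multiplied by $t\ge1$. It is therefore a contraction in $\ln R$, and the solution is unique.

**Sequential weights.** Given $m$ episodes in order, start from $R_0\equiv\rho$ and set

$$w_i=W_{R_{i-1}}(z_i),\qquad R_i(\Delta)^2=R_{i-1}(\Delta)^2+w_i\Delta(z_i)^2/m.\tag{3}$$

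**Pilot weights.** Run (3) on a uniformly random ordered sample of $m$ distinct episodes, called the pilot. Give these episodes weight zero, and give every other episode weight $W_{R_m}(z_i)$.

The first and third rules are order-blind.

### 3.2 Corruption-Robust Algorithm

We plan by the Bellman-consistent pessimism of Xie et al. [15]. Given a radius $\beta$, let

$$\widehat{\mathcal F}_\pi=\big\{(f^h)_{h\le H}:\ \|f^h-\widehat{\mathcal T}^hf^{h+1}(\cdot,\pi)\|_{w^h}\le\beta\ \text{ for all }h\big\},\qquad \hat\pi=\arg\max_{\pi\in\Pi}\min_{f\in\widehat{\mathcal F}_\pi}f^1(x^1,\pi).$$

This planner needs no bonus class. We make no claim about its running time.

## 4 Theoretical Analysis

### 4.1 Coverage Condition

**Definition 4.1 (Coverage).** For $C\ge1$, the policy $\pi_*$ is *$C$-covered* if each step has a $[0,1]$-valued function $u$ such that, with $\|\Delta\|_u^2=\mathbb E_{\mu^h}[u\Delta^2]$,

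$$\sup_zu(z)|\Delta(z)|\le\sqrt C\,\|\Delta\|_u\quad\text{and}\quad\mathbb E_{\pi_*}|\Delta(z^h)|\le\sqrt C\,\|\Delta\|_u\qquad\text{for all }\Delta.$$

The learner does not know $u$. This is a population form of the weighted coverage condition in [1], with $u$ in the role of $1/\sigma^2$. If $\mu$ is well explored with constant $C(\mathcal F,\mu)$ in their sense, then $u\equiv1$ gives $C=1/C(\mathcal F,\mu)$.

Weights are needed under this condition. Suppose two functions differ by $\frac12\sqrt{\zeta/n}$ wherever the behavior policy or $\pi_*$ goes, and by $1$ at some other pair. Then $C=1$, yet $\zeta$ false samples at that pair make the unweighted fit choose the wrong function, even without noise.

### 4.2 Main Result

**Theorem 1.** *Suppose that Assumption 2.1 holds, $\pi_*$ is $C$-covered and $\zeta\ge L$. Set $\kappa=\sqrt C$, $\epsilon=\kappa\zeta/n$ and $\beta=c_\beta(\sqrt{L/n}+\chi)$, where $c_\beta$ is a large absolute constant and $\chi$ is given below.*

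| Weights | Adversary | Parameters | $\chi$ |
|---|---|---|---|
| Sequential, in collection order | online | $m=n,\ \rho=2\epsilon$ | $\epsilon$ |
| Fixed-point | post-hoc | $\rho=\epsilon^{1/3}$ | $\epsilon^{2/3}$ |
| Pilot | post-hoc | $m=\lfloor\delta n/(2\zeta)\rfloor\ge1,\ \rho=\kappa L/m$ | $\epsilon\sqrt{L/\delta}$ |

*In each case, with probability at least $1-\delta$, we have $\mathrm{Err}=O(\kappa\beta)$ and $\mathrm{SubOpt}(\hat\pi)=O(H\kappa\beta)$.*

In particular, sequential weights give

$$\mathrm{SubOpt}(\hat\pi)=O\big(H\sqrt{CL/n}+HC\zeta/n\big).$$

The condition $\zeta\ge L$ can always be met by enlarging the budget. The tuning in [1] corresponds to $\rho=\epsilon/H$, which is much smaller than the value in the second row.

**Proof sketch.** By (1), corrupted labels move the fit by about $\sqrt{\epsilon\rho}$. Replaced episodes change the fixed-point weights by a relative amount $\epsilon/\rho$, and this change may be aligned with the noise. Balancing the two effects gives $\epsilon^{2/3}$. Sequential weights avoid the second effect. They are small at first, but an induction shows that the $i$-th weight function is at least $(i-1)u/(8n)$. Appendix A gives the full proof.

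**Lower Bound.** The last two rows together cannot be improved by any order-blind rule.

**Theorem 2.** *Let $n$ exceed an absolute constant, $\ln^2n\le\zeta\le n$ and $0<\delta\le1/60$. There are classes with $H=2$ and $N\le n+2$ with the following property. For every order-blind rule, there are an MDP, a behavior policy and an online adversary such that Assumption 2.1 holds, $\pi_*$ is $576$-covered, and with probability greater than $\delta$,*

$$\mathrm{Err}\ge\theta,\qquad\text{where}\quad\theta=\tilde\Omega\Big(\min\Big\{\frac{\zeta}{n\sqrt\delta},\ \Big(\frac\zeta n\Big)^{2/3}\Big\}\Big).$$

*On the same event, CR-PEVI run with these weights has suboptimality at least $\theta$, whatever its confidence radius. Moreover:*

*(a) With a post-hoc adversary, the same holds for every weighting rule.*

*(b) If $\zeta\le n^{2/3}$ and corrupted rewards must stay in $[0,1]$, the same holds with $\zeta^{1/2}n^{-2/3}$ in place of $(\zeta/n)^{2/3}$.*

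**Proof sketch.** Some states have high uncertainty, and the learner can identify them only from $K$ kinds of rare episodes. A rule that keeps much weight on these states suffers error about $\sqrt K\zeta/n$ from corrupted rewards. A rule that removes that weight must rely on some of the rare episodes. The adversary supplies one kind itself, with the correct distribution but correlated with the clean noise. With probability about $1/K$, this creates a bias of about $1/K$ or more. Taking $K\approx\min\{1/\delta,(n/\zeta)^{2/3}\}$ gives the bound. Appendix B gives the full proof.

**Remark 4.1.** Theorem 2 concerns one weighted regression per target. It is not an information-theoretic bound, and several regressions can do better. Draw $O(\ln(1/\delta))$ independent pilots of size $\lfloor n/(10\zeta)\rfloor\ge1$, and keep $f$ if it meets the constraints of Section 3.2 for a majority of them. With high probability a majority of the pilots are clean, and two majorities intersect. The proof of Theorem 1 then gives $\chi=\tilde O(\epsilon\sqrt L)$ against a post-hoc adversary.

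## 5 Conclusion

For reweighted least squares at high confidence, episode order improves the corruption term from $(\zeta/n)^{2/3}$ to $\zeta/n$. By Theorem 2(a), the same gap separates corruption after collection from corruption during it.

Two questions remain. When corrupted rewards are confined to $[0,1]$, a polynomial gap persists, but we do not determine its exponent: at $\zeta=\sqrt n$ our order-blind bounds are $n^{-5/12}$ and $n^{-1/3}$. We also do not know whether the factor $\sqrt L$ in Remark 4.1 is necessary.

## A Proof of Theorem 1

We may assume $\epsilon\le1/8$, since otherwise the bounds are trivial. For each rule we use Lemma C.1 at most $5nHN^3$ times. We work on the event that all these applications succeed, which has probability at least $1-\delta/2$.

### A.1 Step I: From Weights to Suboptimality

Fix a step. Let $\mathcal G_i$ be generated by the random seeds of the learner and adversary, all clean pairs $\tilde z_1,\dots,\tilde z_n$ at this step, and the clean episodes before $i$.

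**Lemma A.1.** *Let $\rho\ge\epsilon$ and $\eta\le1$. Suppose that at each step $w_i\in[0,1]$, and there are $\mathcal G_i$-measurable reference weights $\tilde w_i\in[0,1]$ such that, for all $\Delta$:*

- *(W1) $|w_i-\tilde w_i|\le\eta w_i$ for every unreplaced episode $i$;*
- *(W2) $\max\{w_i|\Delta(z_i)|,\ \tilde w_i|\Delta(\tilde z_i)|\}\lesssim\kappa(\rho+\|\Delta\|_w)$ for every $i$;*
- *(W3) $\|\Delta\|_u\lesssim\|\Delta\|_w+\sqrt{\epsilon\rho}$.*

*Then the conclusions of Theorem 1 hold with $\chi=\eta+\sqrt{\epsilon\rho}$.*

*Proof.* Fix a target $V$. Put $g=\mathcal T^hV$, $\Delta=\widehat{\mathcal T}^hV-g$ and $S=\|\Delta\|_w$. Let $A$ be the bound in (W2), and let $y_i$ be the observed regression label. Optimality of the fit gives

$$nS^2\le2\sum_iw_i\Delta(z_i)\big(y_i-g(z_i)\big).$$

Let $\xi_i$ be the clean label minus $g(\tilde z_i)$. Given $\mathcal G_i$, it has mean zero and lies in an interval of length $2$. We change the sum above into $\sum_ia_i\xi_i$, where $a_i=\tilde w_i\Delta(\tilde z_i)$, in three moves:

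- Removing the reward shifts and replaced episodes costs at most $2\zeta A$.
- Changing the remaining weights to $\tilde w_i$ costs at most $2\eta\sum_iw_i|\Delta(z_i)|\le2\eta nS$.
- Inserting the missing clean episodes costs at most $2\zeta A$.

Lemma C.1(b), applied to each possible pair $(V,\Delta)$, gives $\sum_ia_i\xi_i\le\frac18\sum_ia_i^2+4L$. By (W1) and (W2), $\sum_ia_i^2\le2nS^2+\zeta A$. Therefore

$$S^2\le16L/n+8\eta S+17\zeta A/n\lesssim L/n+\eta S+\epsilon(\rho+S).$$

This yields $S\le\beta$. By (W3) and coverage, $\mathrm{Err}\lesssim\kappa\beta$.

The bound $S\le\beta$ also shows that $Q_\pi\in\widehat{\mathcal F}_\pi$ for every $\pi$. Hence $V^1_{\hat\pi}(x^1)\ge f^1(x^1,\pi_*)$ for some $f\in\widehat{\mathcal F}_{\pi_*}$. The residuals $\Delta^h=\mathcal T^hf^{h+1}(\cdot,\pi_*)-f^h$ satisfy $\|\Delta^h\|_w\le2\beta$. Telescoping along $\pi_*$ and using (W3) and coverage, we get

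$$\mathrm{SubOpt}(\hat\pi)\le\sum_h\mathbb E_{\pi_*}\Delta^h(z^h)\lesssim H\kappa\beta.\qquad\square$$

### A.2 Step II: One Pass Preserves Coverage

By (1) and Definition 4.1, for $s\in[0,1]$,

$$R(\Delta)\ge s\|\Delta\|_u\ \text{ for all }\Delta\quad\Longrightarrow\quad W_R\ge su.\tag{4}$$

**Lemma A.2.** *Run (3) on $m$ independent episodes, of which at most $\zeta'$ are replaced. If $\rho\ge\kappa(L+\zeta')/m$, then $R_m(\Delta)\ge\|\Delta\|_u/8$ for all $\Delta$, and $W_{R_m}\ge u/8$.*

*Proof.* Put $s_i=i/(8m)$. We show by induction that $R_i(\Delta)\ge s_i\|\Delta\|_u$ for all $\Delta$. The case $i=0$ is clear.

Fix $\Delta$ and write $U=\|\Delta\|_u\le1$. By the induction hypothesis and (4), $w_j\ge s_{j-1}u(z_j)$ for $j\le i$. The variables $s_{j-1}u(\tilde z_j)\Delta(\tilde z_j)^2$ are independent, have means $s_{j-1}U^2$, and lie in $[0,s_i\kappa U]$. Apply Lemma C.1(a) and discard the replaced terms:

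$$R_i(\Delta)^2\ge\rho^2+\frac{U^2}{2m}\sum_{j\le i}s_{j-1}-\rho s_iU=\rho^2+\Big(2s_i^2-\frac{s_i}{4m}\Big)U^2-\rho s_iU.$$

Since $U/(4m)\le\rho$, this is at least $(\rho-s_iU)^2+s_i^2U^2$, which completes the induction. The last claim follows from (4). $\square$

### A.3 Step III: The Three Rules

**Sequential weights.** Take $\tilde w_i=W_{R_{i-1}}(\tilde z_i)$. It is $\mathcal G_i$-measurable because the adversary is online. Then (W1) holds with $\eta=0$. Since $R_{i-1}(\Delta)\le R_n(\Delta)\le\rho+\|\Delta\|_w$, inequality (1) gives (W2), and Lemma A.2 gives (W3).

**Fixed-point weights.** Let $\tilde R$ solve (2) on the clean data, and take $\tilde w_i=W_{\tilde R}(\tilde z_i)$. Put $t=\max\{1,\max_\Delta R(\Delta)/\tilde R(\Delta)\}$, so that $W_R\le tW_{\tilde R}$. Bounding the replaced terms by (1) and using $R\ge\rho$,

$$R(\Delta)^2\le t\tilde R(\Delta)^2+\epsilon R(\Delta)\le t\tilde R(\Delta)^2+(\epsilon/\rho)R(\Delta)^2.$$

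If $t>1$, the maximizing $\Delta$ gives $t\le(1-\epsilon/\rho)^{-1}\le1+2\epsilon/\rho$. The same argument applies with $R$ and $\tilde R$ exchanged. This proves (W1) with $\eta=2\epsilon/\rho$, and also (W2).

For (W3), let $s$ be the largest number in $(0,1]$ that satisfies the premise of (4). With $U=\|\Delta\|_u$, Lemma C.1(a) and removal of the replaced terms give

$$\|\Delta\|_w^2\ge s\,(U^2/2-2\epsilon U).\tag{5}$$

If $s<1$, some $\Delta$ has $R(\Delta)=sU$. For this $\Delta$, since $\rho\ge2\epsilon$,

$$s^2U^2\ge\rho^2+sU^2/2-\rho sU\ge sU^2/2-s^2U^2/4.$$

Thus $s\ge2/5$ in every case. Now (5) gives $U\le4\|\Delta\|_w+8\epsilon$ for all $\Delta$.

**Pilot weights.** Let $\tilde w$ be the weights that the same random choices produce on the clean data. With probability at least $1-m\zeta/n\ge1-\delta/2$, no pilot episode is replaced, and (W1) holds with $\eta=0$. Below, $R_i$ is computed from the clean pilot.

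Fix $\Delta$ and put $Q^2=\mathbb E_\mu[W_{R_m}\Delta^2]$. Lemma A.2 gives $\|\Delta\|_u\le\sqrt8\,Q$. For each $r=2^j\rho$ with $0\le j\le\lceil\log_2(1+1/\rho)\rceil$, apply the upper tail in Lemma C.1(a) to the pilot terms

$$W_{R_{i-1}}(\tilde z_i)\Delta(\tilde z_i)^2\,\mathbf 1\{R_{i-1}(\Delta)\le r\}\in[0,\kappa r].$$

Their conditional means are at most $Q^2$, because $W_{R_i}$ increases with $i$. Choosing $r\in[R_m(\Delta),2R_m(\Delta))$ gives $R_m(\Delta)^2\le\rho^2+2Q^2+2\rho R_m(\Delta)$. Hence $R_m(\Delta)\le3\rho+2Q$.

Given the pilot, the other $n-m\ge n/2$ clean episodes are independent. The lower tail and removal of the replaced terms give

$$\|\Delta\|_w^2\ge Q^2/4-2\epsilon R_m(\Delta)\ge Q^2/4-6\epsilon\rho-4\epsilon Q.$$

Since $\epsilon\le\rho\le4\epsilon L/\delta$, we obtain $Q\lesssim\|\Delta\|_w+\sqrt{\epsilon\rho}$. This proves (W3) and, with (1), also (W2).

Lemma A.1 now gives all three rows of Theorem 1. $\square$

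## B Proof of Theorem 2

### B.1 Step I: A Fingerprinting Distribution

For $T\ge3$, divide $K=2^{T+1}-2$ coordinates into groups of sizes $2,4,\dots,2^T$. A vector in $\{0,1\}^K$ is a *pattern* if every group before its last nonzero group consists of ones. Its *level* is its number of ones.

From a pattern of level $\ell$, another pattern is reached by one flip in exactly two ways:

- An *up-flip* changes one of the $d_\ell^+$ zeros in the first incomplete group.
- A *down-flip* changes one of the $d_\ell^-$ ones in the last nonzero group.

Read $1/d_K^+$ as zero, and set

$$\Gamma=\sum_{\ell=1}^K\Big(\frac1{d_\ell^+}+\frac1{d_\ell^-}\Big)=O(T^2),\qquad p_0=\frac12,\qquad p_\ell=\frac{\mathbf 1\{\ell=K\}}4+\frac{1/d_\ell^++1/d_\ell^-}{4\Gamma}\quad(\ell\ge1).$$

Let $\mathsf P$ choose level $\ell$ with probability $p_\ell$ and then a uniform pattern of that level. Put $\gamma=1/(2\Gamma)\le1/2$.

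**Lemma B.1.** *There is a function $\psi(x,k)\in[-1,1]$ such that:*

1. *$\mathbb E_{\mathsf P}[\psi(x,k)\mid x_{-k}]=0$ for every $k$;*
2. *$\sum_k\psi(x,k)$ equals $\gamma$ for $x=0$ and $-\gamma$ for every other pattern.*

*Proof.* Let $\bar p_\ell=\sum_{\ell'>\ell}p_{\ell'}\le1/2$. At level $\ell$, define

$$\psi(x,k)=\begin{cases}\gamma\bar p_\ell/(p_\ell d_\ell^+)&\text{if flipping $k$ is an up-flip},\\-\gamma\bar p_{\ell-1}/(p_\ell d_\ell^-)&\text{if flipping $k$ is a down-flip},\\0&\text{otherwise.}\end{cases}$$

The choice of $p_\ell$ gives $|\psi|\le1$. Property 2 follows from $\bar p_0=p_0$ and $\bar p_\ell-\bar p_{\ell-1}=-p_\ell$.

Let $P_\ell$ be the number of patterns of level $\ell$. Counting flips gives $P_\ell d_\ell^+=P_{\ell+1}d_{\ell+1}^-$. So $\mathsf P(x)\psi(x,k)$ takes opposite values at the two ends of every flip of $k$, which is property 1. $\square$

### B.2 Step II: The Instance

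Let $M=n$, or $M=\lfloor n\ln n/\zeta\rfloor$ for part (b). Set

$$q=\frac{\zeta}{400n\ln n},\qquad n_0=\frac{6n}M+3\ln n,\qquad\nu=\frac1{\sqrt{3n_0}}.$$

Take the largest $T\ge3$ with $K\le1/(4\delta)$ and $K^{3/2}\Gamma\le\nu/(6q)$. It exists for large $n$, since $\nu/q\to\infty$ in the stated ranges of $\zeta$. Put $\theta=q\sqrt K/7$. Then

$$\theta\le Kq\le\frac14,\qquad\theta\le\frac{\nu\gamma}{20K}.\tag{6}$$

By maximality, $\theta=\tilde\Omega(\min\{q/\sqrt\delta,\ q^{2/3}\nu^{1/3}\})$. This is the claimed size, since $\nu=\tilde\Omega(1)$ when $M=n$, and $\nu=\Omega(\zeta^{-1/2})$ in part (b).

At step 2 there are *survey states* $j\in[M]$ and *tag states* $(k,v,\varsigma)\in[K]\times\{0,1\}^M\times\{\pm1\}^M$. The actions are probe, safe and risky. The class $\mathcal F^2$ consists of the following functions, with $f_*$ listed last.

| | probe at $j'$ | probe at $(k,v,\varsigma)$ | safe | risky |
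|---|---|---|---|---|
| $f_0$ | $1/2$ | $1/2$ | $3/4$ | $3/4-\theta$ |
| $g_j,\ j\in[M]$ | $1/2-Kq\,\mathbf 1\{j'=j\}$ | $(1+v_j\varsigma_j)/2$ | $3/4$ | $3/4-\theta$ |
| $f_*$ | $1/2+\theta$ | $1/2$ | $3/4$ | $3/4+\theta$ |

The mean reward at step 2 is $f_*$. Probing a survey state adds noise $\xi_i/4$, where $\xi_i$ is a uniform sign. All other rewards are deterministic, and step 1 gives no reward.

The behavior policy always probes. The class $\Pi$ contains "always safe" and the optimal policy "always risky". Taking $\mathcal F^1$ to be the constants $3/4$ and $3/4\pm\theta$ gives completeness.

Draw a matrix $X\in\{0,1\}^{M\times K}$ with independent rows $X_j\sim\mathsf P$, and an independent uniform index $k_*\in[K]$. Let $\mathsf Q_X$ give probability $q$, for each $k$, to a tag $(k,X_{\cdot k},\varsigma)$ with uniform $\varsigma$. It spreads the remaining probability uniformly over the survey states.

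From $x^1$, every action leads to a draw from $\mathsf Q_X$ conditioned on not being a tag of index $k_*$. Thus the MDP does not depend on column $k_*$, and the classes depend on neither $X$ nor $k_*$.

**Lemma B.2.** *If at least $M/8$ rows of $X$ consist of ones, then $\pi_*$ is $576$-covered.*

*Proof.* At step 1 take $u\equiv1$. At step 2, for the probe action, take $u=1$ on the survey states of those rows, and $u=q2^t$ on reachable tags whose index is in group $t$. Set $u=0$ elsewhere.

Fix $j$, and let $t$ be the last group in which $X_j$ has a one outside column $k_*$. If there is none, then $g_j=f_0$ on the support of $u$. Otherwise the tags contribute at least $q^24^t/32$ to $\|g_j-f_0\|_u^2$. For $t=1$ this follows from that single one. For $t\ge2$, group $t-1$ has at least $2^{t-2}$ reachable ones, each contributing at least $q\cdot q2^{t-1}/4$. On the other hand, $\sup u|g_j-f_0|\le2q2^t$.

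The signs $\varsigma$ make the functions $g_j-f_0$ orthogonal on the tags, where $f_*=f_0$. Hence, if $\Delta$ is a difference of two distinct functions one of which is $g_j$, then $\sup u|g_j-f_0|\le12\|\Delta\|_u$.

If one of the two is $f_*$, then $|\Delta|=\theta$ on at least $M/8-1\ge M/16$ survey states with $u=1$. Each has probability at least $1/(2M)$, so $\sup u|f_*-f_0|=\theta\le6\|\Delta\|_u$.

The triangle inequality gives $\sup u|\Delta|\le24\|\Delta\|_u$. At the risky action, $|\Delta|$ is $2\theta$ if $f_*$ is involved and zero otherwise, so it is at most $12\|\Delta\|_u$. $\square$

Any fit other than $f_*$ has $\mathrm{Err}\ge2\theta$. It also ranks risky below safe, whose bonus is zero because all functions agree there. CR-PEVI then never plays risky and loses at least $\theta$. It remains to show that the fit differs from $f_*$ with probability greater than $\delta$.

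### B.3 Step III: Two Attacks

The adversary draws $n'\sim\mathrm{Bin}(n,q)$. It redirects the last $n'$ episodes to tags $(k_*,X_{\cdot k_*},\varsigma)$, with fresh uniform signs and correct rewards. It generates column $k_*$ itself, choosing between two attacks by a fair coin. We first ignore the budget. The actual adversary stops before exceeding it, and we count only outcomes in which it never has to stop.

**Reward attack.** Draw column $k_*$ from its conditional law given the other columns. In advance, draw independent standard exponential variables $Y_j$. Subtract $c_j=q\min\{1/Y_j,100M\}$ from every reward at survey state $j$. In part (b) we have $c_j\le1/4$, so rewards stay in $[0,1]$.

**Weight attack.** Shift no reward. Let $I_j$ be the set of unreplaced episodes that visit $j$, and put

$$s_j=\lambda_j\,\mathrm{sign}\Big(\sum_{i\in I_j}\xi_i\Big).$$

Here $\mathrm{sign}(0)=0$, and $\lambda_j\in[0,1]$ depends only on $|I_j|$. Choose it so that $\mathbb E[\xi_is_j]=\nu$ for $i\in I_j$ whenever $|I_j|\le n_0$. This is possible because a sum of $r$ independent signs has mean absolute value at least $\sqrt{r/3}$.

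Given $k_*$ and the sets $I_j$, give $(X,\xi)$ the density

$$\prod_{j}\big(1+s_j\psi(X_j,k_*)\big)\tag{7}$$

relative to its product law. By property 1 of Lemma B.1, the joint law of the noise and the other columns is unchanged. The adversary can therefore realize (7) by sampling column $k_*$ after it has seen the first $n-n'$ episodes. Since $\mathbb Es_j=0$, the law of $X$ is also unchanged.

Consequently, under either attack, $X$ has independent rows of law $\mathsf P$, the shuffled states are independent draws from $\mathsf Q_X$, and this pair is independent of $k_*$.

By Chernoff bounds, the following event $\mathcal E$ has probability at least $0.9$ for large $n$:

- every survey state appears at most $n_0$ times;
- every tag index appears at most $\zeta/2$ times;
- at least $M/8$ rows of $X$ consist of ones.

On $\mathcal E$, the redirections cost at most $\zeta/2$.

### B.4 Step IV: Every Weight Vector Fails

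Condition on $X$, the shuffled states and the learner's random choices, within $\mathcal E$. The weights are now fixed, and $k_*$ is still uniform. We show that one of the attacks makes the fit differ from $f_*$, within budget, with probability at least $3/(4K)$. Note that $K\ge14$.

If all survey weights vanish, $f_0$ ties with $f_*$ and the claim holds. Otherwise rescale the weights so that the survey weights sum to one. With sums over survey episodes, put

$$\sigma^2=\sum_iw_i^2,\qquad Z=\sum_iw_i\xi_i,\qquad\omega_j=\sum_{i\in I_j}w_i,\qquad\omega=\sum_{j:X_j=0}\omega_j.$$

The *gain* of a function is the weighted loss of $f_0$ minus its own. Since all shifts are nonpositive,

$$\mathrm{gain}(f_*)\le\theta^2+\theta Z/2.\tag{8}$$

In particular, $f_0$ beats $f_*$ when $Z<-2\theta$.

Under the reward attack, the signs remain independent and uniform. The shifts have expected cost at most $nq(1+\ln(100M))\le\zeta/200$, so they cost more than $\zeta/2$ with probability at most $0.01$.

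**Case 1: $\sigma\ge4\theta$.** Use the reward attack. Since $\mathbb EZ^4\le3\sigma^4$, symmetry and the Paley–Zygmund inequality give $\Pr(Z<-\sigma/2)\ge3/32$. The attack succeeds with probability at least $0.08>3/(4K)$.

**Case 2: $\sigma<4\theta$ and $\omega\le1/4$.** Use the weight attack. By (7) and the oddness of $s_j$ in $\xi$,

$$\mathbb E[Z\mid k_*=k]=\nu\sum_j\omega_j\psi(X_j,k),\qquad\mathrm{Var}(Z\mid k_*=k)\le\sigma^2.$$

By property 2 of Lemma B.1, these $K$ means sum to $\nu\gamma(2\omega-1)\le-\nu\gamma/2$. By (6), one of them is at most $-10\theta$. Its index equals $k_*$ with probability $1/K$. In that case, Chebyshev's inequality gives $Z<-2\theta$ with probability at least $3/4$.

**Case 3: $\sigma<4\theta$ and $\omega>1/4$.** Use the reward attack. Let $J$ minimize $Y_j/\omega_j$ over the rows with $X_j=0$. The minimum is exponential with rate $\omega$, and $\Pr(J=j)=\omega_j/\omega$. With probability at least $(1-e^{-1})/2>0.31$, we have both

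$$\omega_J/Y_J\ge1/4\qquad\text{and}\qquad\sum_{i\in I_J}w_i\xi_i\le0.$$

We discard four events:

- The budget is exceeded, with probability at most $0.01$.
- Some $c_j$ is truncated, with probability at most $0.01$.
- $Z>20\theta$, with probability at most $0.04$.
- $\omega_J>1/(12K)$, with probability at most $0.02$.

The last bound is Markov's inequality, since Cauchy–Schwarz and (6) give

$$\mathbb E\,\omega_J\le4\sum_j\omega_j^2\le64n_0\theta^2\le\frac{\gamma^2}{1200K^2}.$$

What remains has probability at least $0.23$. Since $X_J=0$, the function $g_J$ agrees with $f_0$ on every observed tag. Using $\theta\le Kq$,

$$\mathrm{gain}(g_J)=Kq\,\omega_J\,(2c_J-2\theta-Kq)-\frac{Kq}2\sum_{i\in I_J}w_i\xi_i\ \ge\ Kq\Big(\frac q2-\frac q4\Big)=\frac{49}4\theta^2.$$

By (8), $\mathrm{gain}(f_*)\le11\theta^2$, so $g_J$ beats $f_*$.

Combining the cases, with probability at least $0.9\cdot\frac12\cdot\frac3{4K}>\delta$, the event $\mathcal E$ holds, the budget is respected and the fit differs from $f_*$. By averaging, this is true for some fixed MDP, and Lemma B.2 shows that its optimal policy is covered. This proves the main claim and part (b).

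For part (a), the post-hoc adversary replaces a uniformly random set of $n'$ episodes instead of the last $n'$. The states are then independent draws from $\mathsf Q_X$ without any shuffling, so the argument applies to every weighting rule. $\square$

## C Technical Lemmas

**Lemma C.1.** *Let $\mathbb E_{i-1}$ denote expectation given the past in a filtration. Each inequality below holds with probability at least $1-e^{-L}$.*

*(a) For adapted variables $Y_i\in[0,B]$,*

$$\sum_iY_i\ge\frac12\sum_i\mathbb E_{i-1}Y_i-BL,\qquad\sum_iY_i\le2\sum_i\mathbb E_{i-1}Y_i+BL.$$

*(b) For predictable $a_i$ and martingale differences $\xi_i$, each conditionally supported in an interval of length $2$,*

$$\sum_ia_i\xi_i\le\frac18\sum_ia_i^2+4L.$$

*Proof.* Each is Markov's inequality for an exponential supermartingale. For (a), apply $e^{-y}\le1-y/2$ and $e^y\le1+2y$, valid on $[0,1]$, to $y=Y_i/B$. For (b), Hoeffding's lemma gives $\mathbb E_{i-1}e^{a_i\xi_i/4}\le e^{a_i^2/32}$. $\square$
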